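\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{{#1},{#2}}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\srg}{\operatorname{SRG}}
\newcommand{\To}{\rightrightarrows}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
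\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{{\sffamily Near convexity of the Minkowski sum of two complementary manifolds with smoothly separated chords}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Z\u{a}linescu and Yao proved convexity properties of $\gra A-\gra(-B)$ for maximal monotone operators $A$ and $B$. We show that in finite dimensions these properties have a topological cause and do not need monotonicity. Let $M$ and $N$ be closed subsets of $\RR^d$ that are topological manifolds without boundary, of complementary dimensions. If their chord directions are weakly separated by a $C^1$ hypersurface of projective space, then $M-N$ contains the relative interior of its convex hull. A corner in the hypersurface can destroy the conclusion. In Banach spaces we prove that $M-N$ has convex closure when $M$ and $N$ are Lipschitz graphs over complementary subspaces and the separating cone is uniformly smooth and strictly star-shaped. We give applications to scaled relative graphs and to accretive operators.
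\end{abstract}

\section{Introduction}

In this paper $X$ and $Z$ are real Banach spaces, with norm $\|\cdot\|$ and pairing $\scal{\cdot}{\cdot}$. The Euclidean norm of $\RR^d$ is written $|\cdot|$. For a set $D\subseteq Z$, the symbols $\overline D$, $\inte D$, $\conv D$, $\aff D$ and $\spn D$ have their usual meaning, and $\cone D$ is the set of nonnegative multiples of points of $D$. A \emph{chord} of $D$ is an element of $D-D$, and
\[
K_D:=\overline{\cone(D-D)}
\]
is the \emph{chord cone} of $D$.

If $\aff D$ is closed, then $^{ic}D$ is the algebraic interior of $D$ relative to $\aff D$. Otherwise $^{ic}D$ is empty. For a convex set $D\subseteq\RR^d$ this is the relative interior $\ri D$. A set $D\subseteq\RR^d$ is \emph{nearly convex} if $\ri\conv D\subseteq D$.

By a \emph{$p$-manifold} in $\RR^d$ we mean a nonempty closed subset of $\RR^d$ that is locally homeomorphic to $\RR^p$. We assume neither smoothness nor connectedness.

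An operator $A\colon X\To X^*$ has graph $\gra A$, domain $\dom A$ and range $\ran A$. It is \emph{monotone} if $\scal{x}{x^*}\ge0$ for every chord $(x,x^*)$ of $\gra A$, and \emph{maximal monotone} if its graph is maximal with this property. Its \emph{Fitzpatrick function} \cite{Fitz} is
\[
F_A(x,x^*):=\scal{x}{x^*}-\inf_{(a,a^*)\in\gra A}\scal{a-x}{a^*-x^*},
\]
and $\widehat{F_A}(x,x^*):=F_A(x,-x^*)$. By theorems of Minty \cite{Minty61,Minty62}, a maximal monotone operator on $\RR^n$ has a nearly convex domain and range, and its graph is an $n$-manifold.

Let $X$ be reflexive and let $A,B$ be maximal monotone. Z\u{a}linescu \cite{Zali} discovered that $^{ic}[\gra A-\gra(-B)]$ is convex. Answering a question from that paper, Yao \cite[Theorem~2.8]{Yao} proved that
\begin{equation}\label{eq:ZY}
{}^{ic}\big[\gra A-\gra(-B)\big]={}^{ic}\big[\conv(\gra A-\gra(-B))\big]={}^{ic}\big[\dom F_A-\dom\widehat{F_B}\big].
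\end{equation}
When these cores are nonempty, the three sets in brackets also have the same closure \cite[Corollary~2.9]{Yao}. The proofs use convex representatives of $A$ and $B$, which are available because $\scal{x}{x^*}$ is a quadratic form. We ask:
\begin{quote}
Which property of two nonconvex graphs makes their Minkowski sum nearly convex?
\end{quote}
Theorem~\ref{t:main} shows that in $\RR^d$ two properties suffice. The sets should be manifolds of complementary dimensions, and their chords should lie on opposite sides of a symmetric cone that is $C^1$ where the two chord cones touch. The cone may have any shape, and the analogue of \eqref{eq:ZY} holds in full. Since $N$ and $-N$ have the same chords, it does not matter whether one considers $M-N$ or $M+N$.

Theorem~\ref{t:Banach} is a version for Lipschitz graphs in Banach spaces, under stronger assumptions on the cone. It gives the convexity of the closure. It gives the statement about interior points only under a compactness assumption. Corollaries~\ref{c:srg}--\ref{c:refl} are applications. Corollary~\ref{c:norm} and Examples~\ref{e:corner} and~\ref{e:accr} show that smoothness cannot be omitted.

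Several ingredients come from earlier work. Simons \cite{Simons} extended monotonicity to other quadratic forms. Regularizing an equation and extracting a supporting functional from its unbounded solutions is a standard way to study the range of a monotone or accretive operator; see \cite{Rock,Pazy,BH,Reich}. For the special cone $\|y\|\le\|x\|$, the convexity of the closure can be deduced from such results (see Remark~\ref{r:norm}). The homotopy in Theorem~\ref{t:onto} is adapted from the usual derivation of invariance of domain from Borsuk's theorem \cite[Section~4]{Deim}.

\section{Main results}

\begin{definition}[Separation of chords]\label{d:sep}
Let $M,N\subseteq Z$ be nonempty, and let $\phi\colon Z\to\RR$ satisfy $\phi(tz)=t^2\phi(z)$ for all $t\in\RR$ and $z\in Z$. We say that $\phi$ \emph{separates} $M$ and $N$ if
\[
\phi\ge0\ \text{ on } M-M\qquad\text{and}\qquad \phi\le0\ \text{ on } N-N.
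\]
In this case we put
\[
D_M:=\menge{a\in Z}{\inf\phi(M-a)>-\infty},\qquad
D_N:=\menge{b\in Z}{\sup\phi(N-b)<+\infty},
\]
\[
C:=\conv(D_M-D_N),\qquad W:=(K_M\cap K_N)\setminus\{0\}.
\]
If $Z=\RR^d$, the separation is \emph{smooth} if $\phi$ is of class $C^1$, with $\nabla\phi\neq0$, on an open set containing $W$.
\end{definition}

\begin{remark}\label{r:def}
We always have $M\subseteq D_M$ and $N\subseteq D_N$. If $A$ and $B$ are monotone, then $\phi(x,x^*)=\scal{x}{x^*}$ separates $M=\gra A$ and $N=\gra(-B)$, with $D_M=\dom F_A$ and $D_N=\dom\widehat{F_B}$. In finite dimensions this separation is smooth.

More generally, let $g$ be a $C^1$ function on the projective space of $\RR^d$ having $0$ as a regular value. Suppose that $g\ge0$ on the chord directions of $M$ and $g\le0$ on those of $N$. This is what we mean by weak separation by the $C^1$ hypersurface $\{g=0\}$. Then $\phi(z):=|z|^2g(\RR z)$ separates $M$ and $N$ smoothly.
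\end{remark}

\begin{fact}[Degree modulo 2]\label{f:deg}
\emph{(See \cite[Section~VIII.4]{Dold}, with coefficients in $\mathbb Z/2$.)}
Let $\Gamma$ be a $d$-dimensional topological manifold without boundary. To each open set $U\subseteq\Gamma$ and each continuous $h\colon U\to\RR^d$ with $h^{-1}(0)$ compact, one can assign $\deg_2(h,U)\in\mathbb Z/2$ with the following properties.
\begin{enumerate}
\item[(i)] If $h$ has no zero, then $\deg_2(h,U)=0$.
\item[(ii)] The degree is unchanged if $U$ is replaced by a smaller open set containing $h^{-1}(0)$.
\item[(iii)] The degree is constant along every homotopy whose zero set in $[0,1]\times U$ is compact.
\item[(iv)] If $\chi\colon\RR^d\to U$ is a homeomorphism, then $\deg_2(h,U)$ is the parity of the Brouwer degree of $h\circ\chi$ over $0$.
\end{enumerate}
\end{fact}

\begin{fact}[Borsuk]\label{f:Borsuk}
\emph{(See \cite[Theorem~4.1]{Deim}.)}
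An odd continuous map $h\colon\RR^d\to\RR^d$ with $h^{-1}(0)=\{0\}$ has odd Brouwer degree over $0$.
\end{fact}

Our first lemma says that a smooth cone looks like a half-space far from its vertex. For an integer $j\geq1$ put
\[
C_j:=\conv\menge{a-b}{\|a\|\le j,\ \|b\|\le j,\ \inf\phi(M-a)\ge-j,\ \sup\phi(N-b)\le j}.
\]
These sets increase with $j$, and their union is $C$.

\begin{lemma}\label{l:far}
Let $\phi$ separate $M,N\subseteq Z$. Let $m_k\in M$, $n_k\in N$ and $s_k\in Z\setminus\{0\}$ satisfy
\[
\|s_k\|\to\infty,\qquad \|m_k-s_k\|+\|n_k-s_k\|=o(\|s_k\|).
\]
Put $w_k:=s_k/\|s_k\|$. Suppose that, for some $\delta>0$, $\phi$ has a uniformly continuous derivative on the union of the open balls of radius $\delta$ about the points $w_k$.
\begin{enumerate}
\item[(i)] For each $j$ there are numbers $\eta_k\to0$ such that, for all large $k$,
\begin{equation}\label{eq:far}
\scal{m_k-n_k-y}{\phi'(w_k)}\ge-\eta_k\big(1+\|m_k-n_k\|\big),\qquad\forall y\in\overline{C_j}.
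\end{equation}
\item[(ii)] Let $z\in C$ and $r_k:=z-(m_k-n_k)$. If there is $c>0$ with $\scal{r_k}{\phi'(w_k)}\ge c\|r_k\|$ for all large $k$, then $r_k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $a,b$ be as in the definition of $C_j$. The segment from $(n_k-b)/\|s_k\|$ to $(m_k-a)/\|s_k\|$ lies within distance
\[
\delta_k:=\big(\|m_k-s_k\|+\|n_k-s_k\|+j\big)/\|s_k\|
\]
of $w_k$, and $\delta_k\to0$. Once $\delta_k<\delta$, homogeneity and the mean value theorem give a point $\theta$ of this segment with
\[
-2j\le\phi(m_k-a)-\phi(n_k-b)=\|s_k\|\,\scal{m_k-n_k-(a-b)}{\phi'(\theta)}.
\]
Let $\omega$ be the modulus of continuity of $\phi'$ on the union of the balls. Since $\|a-b\|\le2j$, we obtain \eqref{eq:far} for $y=a-b$, with $\eta_k:=2j/\|s_k\|+2j\,\omega(\delta_k)$. For fixed $k$, the points $y$ satisfying the inequality form a closed convex set. This set therefore contains $\overline{C_j}$.

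(ii): Taking $y=z$ in \eqref{eq:far} gives $c\|r_k\|\le\eta_k(1+\|z\|+\|r_k\|)$.
\end{proof}

Next we need a substitute for Minty's surjectivity theorem. Let $\phi$ separate $M,N\subseteq\RR^d$ smoothly. By homogeneity, we may assume that the open set $O\supseteq W$ in Definition~\ref{d:sep} is invariant under multiplication by nonzero reals. Choose an even continuous function $\beta$ on the unit sphere, with support in $O$, that equals $1$ near the compact set of unit vectors of $W$. Put
\[
V(z):=\beta(z/|z|)\,\nabla\phi(z)\ \text{ for } z\in O,\qquad V(z):=0\ \text{ otherwise}.
\]
Then $V$ is continuous, $V(tz)=tV(z)$ for all $t\in\RR$, and $V=\nabla\phi$ near $W$. For $\varepsilon\ge0$ define
\[
H_\varepsilon\colon\RR^d\times\RR^d\to\RR^d\colon(p,q)\mapsto p-q+\varepsilon V(p+q).
\]

\begin{theorem}\label{t:onto}
Let $M,N\subseteq\RR^d$ be manifolds with $\dim M+\dim N=d$, separated smoothly by $\phi$, and put $\Gamma:=M\times N$. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\in\left]0,\varepsilon_0\right]$ and $\gamma_0\in\Gamma$. The map
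\[
h\colon\Gamma\to\RR^d\colon\gamma\mapsto H_\varepsilon(\gamma-\gamma_0)
\]
is surjective, its only zero is $\gamma_0$, and $\deg_2(h,U)=1$ for every open neighbourhood $U$ of $\gamma_0$ in $\Gamma$.
\end{theorem}

\begin{proof}
We claim that, for all small $\varepsilon>0$, the only zero of $H_\varepsilon$ in $K_M\times K_N$ is the origin. Otherwise there are positive numbers $\varepsilon_k\to0$ and unit vectors $(p_k,q_k)\in K_M\times K_N$ with
\[
p_k-q_k=-\varepsilon_kV(p_k+q_k).
\]
Along a subsequence, $p_k$ and $q_k$ converge to the same point $w$, and $w\in W$. For large $k$ the segment $[q_k,p_k]$ lies in $O$. Since $\phi$ is continuous on $O$, we have $\phi(p_k)\ge0\ge\phi(q_k)$. Hence, for some $\theta_k\in[q_k,p_k]$,
\[
0\le\phi(p_k)-\phi(q_k)=-\varepsilon_k\scal{V(p_k+q_k)}{\nabla\phi(\theta_k)}.
\]
The inner product tends to $2|\nabla\phi(w)|^2>0$, which is a contradiction. This proves the claim.

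Fix such an $\varepsilon$. We have $\Gamma-\Gamma\subseteq K_M\times K_N$. By compactness and homogeneity there is $c>0$ with
\begin{equation}\label{eq:proper}
|H_\varepsilon(\gamma-\gamma')|\ge c\,|\gamma-\gamma'|,\qquad\forall\gamma,\gamma'\in\Gamma.
\end{equation}
In particular, $\gamma_0$ is the only zero of $h$.

The set $\Gamma$ is a $d$-manifold. Let $\chi$ be a homeomorphism of $\RR^d$ onto an open subset of $\Gamma$ with $\chi(0)=\gamma_0$, and put
\[
g_t(x):=H_\varepsilon\big(\chi(x)-\chi(-tx)\big),\qquad t\in[0,1].
\]
By \eqref{eq:proper}, $g_t(x)=0$ only if $x=-tx$, that is, only if $x=0$. Moreover, $g_0=h\circ\chi$ and $g_1$ is odd. Facts~\ref{f:deg} and~\ref{f:Borsuk} now give $\deg_2(h,U)=1$ for every open $U\ni\gamma_0$.

Finally, let $z\in\RR^d$. The zero set of the homotopy $h-tz$ is compact, by \eqref{eq:proper} and because $\Gamma$ is closed. Thus $\deg_2(h-z,\Gamma)=1$, and so $z\in h(\Gamma)$.
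\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $M,N\subseteq\RR^d$ be manifolds with $\dim M+\dim N=d$, separated smoothly by $\phi$.
\begin{enumerate}
\item[(i)] The set $M-N$ is nearly convex. Moreover,
\[
{}^{ic}[M-N]={}^{ic}[\conv(M-N)]={}^{ic}[D_M-D_N],
\]
and the three sets in brackets have the same closure.
\item[(ii)] Every nonzero outward normal vector of $\overline{M-N}$ equals $\nabla\phi(w)$ for some $w\in W$.
\item[(iii)] For $z\in\inte(M-N)$, the set $M\cap(z+N)$ is compact and connected.
\item[(iv)] The points $z\in\RR^d$ for which $M\cap(z+N)$ has more than one element are covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{theorem}

\begin{proof}
After translating $M$ and $N$, we may assume that $0\in M\cap N$. Let $z\notin M-N$. We first find $w\in W$ and $t\ge0$ such that
\begin{gather}
z-t\nabla\phi(w)\in\overline{M-N},\qquad \nabla\phi(w)\in\spn(C\cup\{z\}),\label{eq:alt1}\\
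\scal{z-t\nabla\phi(w)-y}{\nabla\phi(w)}\ge0,\qquad\forall y\in C.\label{eq:alt2}
\end{gather}
By Theorem~\ref{t:onto} with $\gamma_0=0$, there are positive numbers $\varepsilon_k\to0$ and points $m_k\in M$, $n_k\in N$ with
\begin{equation}\label{eq:reg}
m_k-n_k+\varepsilon_kV(m_k+n_k)=z.
\end{equation}
Since $M$ and $N$ are closed and $z\notin M-N$, the sequence $(m_k,n_k)$ has no bounded subsequence. Put $s_k:=\frac12(m_k+n_k)$. By \eqref{eq:reg}, $|m_k-n_k|\le|z|+\kappa\varepsilon_k|s_k|$ for some constant $\kappa$. Hence $|s_k|\to\infty$ and $|m_k-n_k|=o(|s_k|)$.

Pass to a subsequence along which $w_k:=s_k/|s_k|$ converges to some $w$. Both $m_k/|s_k|\in K_M$ and $n_k/|s_k|\in K_N$ tend to $w$, so $w\in W$. After discarding finitely many terms, Lemma~\ref{l:far} applies and \eqref{eq:reg} reads
\begin{equation}\label{eq:reg2}
m_k-n_k=z-t_k\nabla\phi(w_k),\qquad t_k:=2\varepsilon_k|s_k|>0.
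\end{equation}
Taking $y=0$ in \eqref{eq:far} gives
\[
t_k|\nabla\phi(w_k)|^2\le\scal{z}{\nabla\phi(w_k)}+o(1)(1+t_k).
\]
Since $\nabla\phi(w)\ne0$, the sequence $(t_k)$ is bounded, and we may assume that $t_k\to t$. Now \eqref{eq:alt1} follows from \eqref{eq:reg2}, and \eqref{eq:alt2} follows from \eqref{eq:far}.

(i): Suppose that $z\in\ri C$ and $z\notin M-N$. Since $0\in C$, \eqref{eq:alt1} shows that $\nabla\phi(w)\in\spn C=\aff C$. Thus $y:=z+\delta\nabla\phi(w)\in C$ for small $\delta>0$, which contradicts \eqref{eq:alt2}. Hence
\[
\ri C\subseteq M-N\subseteq D_M-D_N\subseteq C.
\]
Every set $D$ between $\ri C$ and $C$ satisfies $^{ic}D=\ri C$ and $\overline D=\overline C$. This proves (i).

(ii): Let $\nu\ne0$ be an outward normal of $\overline C=\overline{M-N}$ at $p$, and put $z:=p+\nu$. Then $z\notin\overline C$, and $p$ is the projection of $z$ onto $\overline C$. By \eqref{eq:alt1} and \eqref{eq:alt2}, this projection is also $z-t\nabla\phi(w)$. Hence $t>0$ and $\nu=\nabla\phi(tw)$.

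(iii): Let $z\in\inte(M-N)$. The set $M\cap(z+N)$ is homeomorphic to the closed set $\Phi:=\menge{(m,n)\in\Gamma}{m-n=z}$. Suppose that $\Phi$ is unbounded. Then there are $(m_k,n_k)\in\Phi$ with $|m_k|\to\infty$ and $m_k/|m_k|\to w\in W$. Lemma~\ref{l:far}(i), with $s_k=m_k$, gives $\scal{z-y}{\nabla\phi(w)}\ge0$ for all $y\in C$. This is impossible at an interior point $z$. Thus $\Phi$ is compact.

Suppose that $\Phi$ is the disjoint union of nonempty compact sets $\Phi_1$ and $\Phi_2$, and pick $\gamma_i\in\Phi_i$. Choose a bounded open set $U\subseteq\Gamma$ with $\Phi_1\subseteq U$ and $\overline U\cap\Phi_2=\varnothing$. For $i=1,2$, the map $H_0(\cdot-\gamma_i)$ is $(m,n)\mapsto m-n-z$. It has no zero on the boundary of $U$ in $\Gamma$, which is compact. So for small $\varepsilon>0$ the homotopies $H_{\tau\varepsilon}(\cdot-\gamma_i)$, $\tau\in[0,1]$, have no zero on this boundary either. By Fact~\ref{f:deg}(iii),
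\[
\deg_2\big(H_\varepsilon(\cdot-\gamma_1),U\big)=\deg_2\big(H_\varepsilon(\cdot-\gamma_2),U\big).
\]
By Theorem~\ref{t:onto}, the left side is $1$ and the right side is $0$. Hence $\Phi$ is connected.

(iv): Let $P$ be the set of triples $(z,m,m')$ such that $m$ and $m'$ are distinct points of $M\cap(z+N)$. Fix a triple in $P$, and note that $w:=m-m'\in W$. Let $(z_i,m_i,m_i')\in P$, $i=1,2$, lie in a small neighbourhood of this triple. Then
\[
\phi(m_1-m_2')\ge0\ge\phi\big(m_1-m_2'-(z_1-z_2)\big).
\]
So $\scal{z_1-z_2}{\nabla\phi(\theta)}\ge0$ for some $\theta$ near $w$. The same holds with the indices exchanged. If the neighbourhood is small enough, it follows that
\[
|\scal{z_1-z_2}{\nabla\phi(w)}|\le\tfrac12|\nabla\phi(w)|\,|z_1-z_2|.
\]
The first components of the triples in this neighbourhood therefore lie on a Lipschitz graph over the hyperplane $\nabla\phi(w)^\perp$. Countably many such neighbourhoods cover $P$.
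\end{proof}

\begin{remark}
By Remark~\ref{r:def}, part (i) contains \eqref{eq:ZY} for $X=\RR^n$. In that case part (ii) says that the duality product vanishes at every normal vector, which is the key identity in the proof of \cite[Theorem~2.4]{Yao}. Part (iv) is modelled on Zaj\'{\i}\v{c}ek's theorem for monotone operators \cite{Zaj}. If $W=\varnothing$, then $M-N=\RR^d$ already by invariance of domain. The content of Theorem~\ref{t:main} lies in the case where the chord cones touch.
\end{remark}

In infinite dimensions we replace the degree by the contraction principle. Condition \eqref{eq:star} below is what we mean by saying that the cone is strictly star-shaped.

\begin{theorem}\label{t:Banach}
Let $Z=E\times F$, where $E$ and $F$ are Banach spaces. Let $S\colon E\to F$ and $T\colon F\to E$ be Lipschitz, and let $\phi$ separate
\[
M:=\menge{(x,Sx)}{x\in E}\qquad\text{and}\qquad N:=\menge{(Ty,y)}{y\in F}.
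\]
Suppose that $\phi$ is differentiable on $Z$, that $\phi'$ is uniformly continuous on bounded sets, and that for some $c>0$,
\begin{equation}\label{eq:star}
\scal{(0,y)}{\phi'(x,y)}\le-2c\|y\|^2,\qquad\forall(x,y)\in Z.
\end{equation}
Then $\overline{M-N}=\overline{\conv(D_M-D_N)}$. If, in addition, $T$ maps bounded sets to relatively compact sets, then $\inte\conv(D_M-D_N)\subseteq M-N$.
\end{theorem}

\begin{proof}
Give $Z$ the norm $\|x\|+\|y\|$, and let $\ell$ be a Lipschitz constant for both $S$ and $T$. By homogeneity and continuity at $0$, there is $L$ with $\|\phi'(z)\|\le L\|z\|$ for all $z$. Integrating \eqref{eq:star} gives
\begin{equation}\label{eq:star2}
\phi(x,\tau y)\ge\phi(x,y)+c(1-\tau^2)\|y\|^2,\qquad\forall\tau\in[0,1].
\end{equation}
We first show that
\[
G_\tau\colon Z\to Z\colon(x,y)\mapsto(x-Ty,\ \tau Sx-y)
\]
is bijective for $0\le\tau<1$. Fix $\tau_0<1$ and let $\tau\in[0,\tau_0]$. Given $(x,y),(x',y')\in Z$, put
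\[
p:=\big(x-x',\tau(Sx-Sx')\big),\quad q:=(Ty-Ty',y-y'),\quad e:=\|p-q\|,\quad\sigma:=\|Sx-Sx'\|.
\]
Then $e=\|G_\tau(x,y)-G_\tau(x',y')\|$, $\|y-y'\|\le e+\sigma$ and $\|x-x'\|\le e+\ell(e+\sigma)$. Hence each of $\|p\|$, $\|q\|$ and $\|(x,y)-(x',y')\|$ is at most $(\ell+2)(e+\sigma)$. By \eqref{eq:star2} and the separation property,
\[
c(1-\tau_0^2)\sigma^2\le\phi(p)-\phi(q)\le L(\ell+2)(e+\sigma)e.
\]
So $\sigma$ is at most a constant multiple of $e$. Thus $\|(x,y)-(x',y')\|\le\kappa e$, with $\kappa$ independent of the two points and of $\tau\in[0,\tau_0]$.

The map $G_0$ is bijective. If $G_\tau$ is bijective and $|\tau'-\tau|\kappa\ell<1$, then $G_{\tau'}G_\tau^{-1}$ differs from the identity by a strict contraction, so $G_{\tau'}$ is bijective. Finitely many such steps reach $\tau_0$.

Now let $z=(z_1,z_2)\in C$. Take $\tau_k\uparrow1$, solve $G_{\tau_k}(x_k,y_k)=z$, and put $m_k:=(x_k,Sx_k)$ and $n_k:=(Ty_k,y_k)$. Then
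\begin{equation}\label{eq:sol}
y_k=\tau_kSx_k-z_2,\qquad x_k=z_1+Ty_k,\qquad r_k:=z-(m_k-n_k)=-(1-\tau_k)(0,Sx_k).
\end{equation}
We distinguish two cases.

\emph{Case 1}: $(Sx_k)$ has a bounded subsequence. Along it $r_k\to0$, so $z\in\overline{M-N}$. If $T$ has the compactness property, then \eqref{eq:sol} shows that $(x_k)$, and hence $(y_k)$, converges along a further subsequence. Then $z\in M-N$.

\emph{Case 2}: $\|Sx_k\|\to\infty$. By \eqref{eq:sol}, there is $\kappa'$ with $\|m_k\|\le\kappa'\|Sx_k\|$ for large $k$. Take $s_k:=m_k$ in Lemma~\ref{l:far}. By \eqref{eq:star},
\begin{equation}\label{eq:trans}
\scal{r_k}{\phi'(w_k)}\ge2c(1-\tau_k)\frac{\|Sx_k\|^2}{\|m_k\|}\ge\frac{2c}{\kappa'}\|r_k\|>0.
\end{equation}
Lemma~\ref{l:far}(ii) gives $r_k\to0$, so again $z\in\overline{M-N}$.

It remains to exclude Case 2 when $z\in\inte C$. By Baire's theorem, some $\overline{C_j}$ has an interior point $a$. For small $t>0$ the point $z-t(a-z)$ lies in $C$, and we may increase $j$ so that it lies in $C_j$. Then $\overline{C_j}$ contains a ball about $z$. Since $m_k-n_k\to z$, \eqref{eq:far} forces $\|\phi'(w_k)\|\to0$. This contradicts \eqref{eq:trans}.
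\end{proof}

Our first application uses the scaled relative graph of Ryu, Hannah and Yin \cite{RHY}. Let $X$ be a Hilbert space, and let $\widehat\CC$ be the Riemann sphere. For $x\ne0$, write $x^*=sx+\|x\|v$ with $s\in\RR$ and $v\perp x$, and put
\[
\lambda(x,x^*):=s+i\|v\|.
\]
Put $\lambda(0,x^*):=\infty$ for $x^*\ne0$. The \emph{scaled relative graph} $\srg(A)\subseteq\widehat\CC$ of $A\colon X\To X$ consists of the values of $\lambda$ at the nonzero chords of $\gra A$, together with their conjugates.

The operators $A$ and $B$ are monotone exactly when $\srg(A)$ lies weakly to the right of the imaginary axis and $\srg(-B)$ lies weakly to the left. Strict separation of scaled relative graphs is used in the stability theory of feedback systems \cite{CFS}. The next result allows the two sets to touch, and replaces the axis by a $C^1$ curve.

\begin{corollary}\label{c:srg}
Let $X$ be a Hilbert space and let $A,B\colon X\To X$.
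\begin{enumerate}
\item[(i)] Suppose that $X=\RR^n$ and that $\gra A$ and $\gra B$ are $n$-manifolds. Let $g\colon\widehat\CC\to\RR$ be of class $C^1$, invariant under conjugation, and with $0$ as a regular value. If $g\ge0$ on $\srg(A)$ and $g\le0$ on $\srg(-B)$, then $\gra A-\gra(-B)$ is nearly convex.
\item[(ii)] Suppose that $\dom A=\ran B=X$. Let $\rho\colon\RR\to\left]0,+\infty\right[$ be even, $2\pi$-periodic and of class $C^1$, and put $\Omega:=\menge{re^{i\theta}}{0\le r\le\rho(\theta)}$. If $\srg(A)\subseteq\Omega$ and $\srg(-B)\cap\inte\Omega=\varnothing$, then $\overline{\gra A-\gra(-B)}$ is convex.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): On the real axis, the derivative of $g$ in the imaginary direction vanishes. Hence $(s,v)\mapsto g(s+i|v|)$ is $C^1$ on $\RR\times\RR^n$. Where $x\ne0$, both $s$ and $v$ depend smoothly on $(x,x^*)$, so $g\circ\lambda$ is $C^1$ there.

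Consider a zero of $g\circ\lambda$ with $x\ne0$. If $v\ne0$, then $x^*\mapsto\lambda(x,x^*)$ is a submersion into $\CC$ at this point. If $v=0$, then the derivative of $g$ in the real direction is nonzero, and we can vary $s$. In both cases $\nabla(g\circ\lambda)\ne0$.

Since $\lambda(x,x^*)=1/\overline{\lambda(x^*,x)}$, the same reasoning applied to $\mu\mapsto g(1/\bar\mu)$ covers the points with $x^*\ne0$. Hence $\phi(z):=|z|^2g(\lambda(z))$ is $C^1$, and $\nabla\phi\ne0$ at its nonzero zeros. It separates $\gra A$ and $\gra(-B)$, so it vanishes on $W$. Apply Theorem~\ref{t:main}.

(ii): The set $\Omega$ is bounded and $0\in\inte\Omega$. Hence $S:=A$ and $T:=(-B)^{-1}$ are single-valued Lipschitz maps on $X$. Using cutoff functions of $r$, interpolate between $\max\rho^2$, $\rho(\theta)^2$ and $\min\rho^2$. This gives a conjugation-invariant $C^1$ function $G$ on $\widehat\CC$ that is constant near $0$ and near $\infty$, is nonincreasing along rays from $0$, and satisfies
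\[
G(re^{i\theta})=\rho(\theta)^2\qquad\text{for }\min\rho\le r\le\max\rho.
\]
Put $\phi(x,x^*):=\|x\|^2G(\lambda(x,x^*))-\|x^*\|^2$. The function $r\mapsto G(re^{i\theta})-r^2$ is strictly decreasing and vanishes at $\rho(\theta)$. So $\phi$ separates $\gra A$ and $\gra(-B)$.

By the proof of (i), $\phi$ is $C^1$ when $X$ is finite-dimensional. Any three points of $X\times X$ lie in $Y\times Y$ for a subspace $Y$ of dimension at most $6$, and $\phi$ depends only on inner products. So, for every Hilbert space $X$, the directional derivatives of $\phi$ are linear and obey the same bounds and moduli of continuity as for $\RR^6$. Thus $\phi'$ exists and is uniformly continuous on bounded sets. Since $G$ is nonincreasing along rays, \eqref{eq:star} holds with $c=1$. Apply Theorem~\ref{t:Banach}.
\end{proof}

For a single operator, Minty's theorem on the range needs only that the almost horizontal chords be almost monotone. In the next statement, a chord with $\omega(|x^*|/|x|)\ge1$ is not restricted at all.

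\begin{corollary}\label{c:range}
Let the graph of $A\colon\RR^n\To\RR^n$ be an $n$-manifold; for instance, let $A$ be a continuous map. Let $\omega\colon\left[0,+\infty\right[\to\RR$ be continuous and nondecreasing with $\omega(0)=0$. Suppose that
\[
\scal{x}{x^*}\ge-\omega\big(|x^*|/|x|\big)\,|x|\,|x^*|
\]
for every chord $(x,x^*)$ of $\gra A$ with $x\ne0$. Then $\ran A$ is nearly convex.
\end{corollary}

\begin{proof}
The function $h(t):=\int_0^{2t}\omega$ is $C^1$, with $h'(0)=0$ and $h(t)\ge t\omega(t)$. Put
\[
\phi(x,x^*):=\scal{x}{x^*}+|x|^2h\big(|x^*|/|x|\big)\ \text{ for }x\ne0,\qquad\phi(0,x^*):=0.
\]
Then $\phi$ separates $M:=\gra A$ and $N:=\RR^n\times\{0\}$. It is $C^1$ where $x\ne0$, and $\nabla\phi(x,0)=(0,x)$. Since $W\subseteq N\setminus\{0\}$, the separation is smooth. By Theorem~\ref{t:main}, $M-N=\RR^n\times\ran A$ is nearly convex.
\end{proof}

We turn to accretive operators, for which the relevant cone is not quadratic. Let $J$ be the duality map of $X$, that is, the subdifferential of $\frac12\|\cdot\|^2$. When $J$ is single-valued, $A\colon X\To X$ is \emph{accretive} if $\scal{u}{Jx}\ge0$ for every chord $(x,u)$ of $\gra A$. It is \emph{$m$-accretive} if, in addition, $\operatorname{Id}+tA$ is surjective for some $t>0$, or equivalently for all $t>0$.

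\begin{corollary}\label{c:accr}
Suppose that $\|\cdot\|^2$ is twice Fr\'echet differentiable on $X\setminus\{0\}$, and that its second derivative is bounded and uniformly continuous on the unit sphere. Let $A\colon X\To X$ be $m$-accretive, and let $B\colon X\to X$ be accretive and Lipschitz. Then $\gra A-\gra(-B)$ has convex closure. It is nearly convex if $X$ is finite-dimensional.
\end{corollary}

The assumption on the norm holds in $L^p$ for $2\le p<\infty$; see \cite[Section~V.1]{DGZ}.

\begin{proof}
Give $X\times X$ the sum norm. The function $\phi(x,u):=\scal{u}{Jx}$ separates $M:=\gra A$ and $N:=\gra(-B)$. Its derivative is uniformly continuous on every bounded set on which $\|x\|$ is bounded away from $0$.

Let $z=(z_1,z_2)\in C$. The operator $A+B(\cdot-z_1)$ is accretive. It is $m$-accretive by the contraction principle, because the resolvents of $A$ are nonexpansive and $tB$ is a strict contraction for small $t>0$. So for each $k\ge1$ there is $m_k=(x_k,u_k)\in M$ with
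\[
u_k+B(x_k-z_1)+x_k/k=z_2.
\]
Put $n_k:=(x_k-z_1,-B(x_k-z_1))\in N$. Then $r_k:=z-(m_k-n_k)=(0,x_k/k)$.

If $(x_k)$ has a bounded subsequence, then $r_k\to0$ along it. Otherwise, since $B$ is Lipschitz, there is $\kappa$ with $\|m_k\|\le\kappa\|x_k\|$ for large $k$. Lemma~\ref{l:far} then applies with $s_k=m_k$, and
\[
\scal{r_k}{\phi'(w_k)}=\frac{\|x_k\|^2}{k\|m_k\|}\ge\frac{\|r_k\|}{\kappa}.
\]
Hence $r_k\to0$. In both cases $z\in\overline{M-N}$, so $\overline{M-N}=\overline C$.

Now let $\dim X=n$. The map $(x,u)\mapsto x+u$ is a bi-Lipschitz homeomorphism of $M$ onto $X$, so $M$ is an $n$-manifold. So is $N$. Since $B$ is Lipschitz, $x\ne0$ for every $(x,u)\in W$. Near such a point $\phi$ is $C^1$, and its partial derivative in $u$ is $Jx\ne0$. Apply Theorem~\ref{t:main}.
\end{proof}

Lemma~\ref{l:far} also removes the interiority assumption from the closure formula for Fitzpatrick functions in \cite[Corollary~2.9]{Yao}.

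\begin{fact}[Rockafellar]\label{f:Rock}
\emph{(See \cite[Section~29]{Simons}.)}
Let $Z$ be reflexive, with duality map $J$, and let $R\colon Z\To Z^*$ be maximal monotone. Then $\ran(R+\varepsilon J)=Z^*$ for every $\varepsilon>0$.
\end{fact}

\begin{corollary}\label{c:refl}
Let $X$ be reflexive and let $A,B\colon X\To X^*$ be maximal monotone. Then
\[
\overline{\gra A-\gra(-B)}=\overline{\dom F_A-\dom\widehat{F_B}}.
\]
In particular, this set is convex.
\end{corollary}

\begin{proof}
Let $\phi,M,N$ be as in the first paragraph of Remark~\ref{r:def}. Give $Z:=X\times X^*$ the $\ell^2$ product norm, and identify $Z^*$ with $Z$ through
\[
\lfloor(x,x^*),(y,y^*)\rfloor:=\scal{x}{y^*}+\scal{y}{x^*}.
\]
Then $\phi'(w)=\lfloor w,\cdot\rfloor$ and $\lfloor p+q,p-q\rfloor=2\phi(p)-2\phi(q)$. So the operator $R$ with graph $\menge{(m+n,m-n)}{m\in M,\ n\in N}$ is monotone.

Suppose that $(a+b,a-b)$ is monotonically related to $\gra R$. Then $\inf\phi(M-a)\ge\sup\phi(N-b)$. By maximality of $A$, the left side is at most $0$, with equality only if $a\in M$. By maximality of $B$, the right side is at least $0$, with equality only if $b\in N$. Hence $R$ is maximal monotone.

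Let $z\in C$. By Fact~\ref{f:Rock}, we can write $z=m_k-n_k+r_k$ with $m_k\in M$, $n_k\in N$ and $r_k\in\frac1kJ(m_k+n_k)$. Put $s_k:=\frac12(m_k+n_k)$. Then $\|r_k\|=2\|s_k\|/k$ and $\lfloor s_k,r_k\rfloor=\|s_k\|\,\|r_k\|$. If $(s_k)$ has a bounded subsequence, then $r_k\to0$ along it. Otherwise $r_k\to0$ by Lemma~\ref{l:far}(ii). Thus $z\in\overline{M-N}$.
\end{proof}

Finally, we show that the smoothness assumptions are needed. For cones defined by two norms, smoothness is the exact condition.

\begin{corollary}\label{c:norm}
Let $E$ and $F$ be nonzero finite-dimensional normed spaces, and put $\phi(x,y):=\|x\|^2-\|y\|^2$ on $E\times F$. The following are equivalent.
\begin{enumerate}
\item[(i)] Both norms are differentiable away from $0$.
\item[(ii)] $M-N$ is nearly convex for all manifolds $M,N\subseteq E\times F$ of complementary dimensions that are separated by $\phi$.
\item[(iii)] $\overline{M-N}$ is convex for all such $M$ and $N$.
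\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, then $\phi$ is $C^1$ and $\nabla\phi\ne0$ away from $0$, so Theorem~\ref{t:main} gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. By symmetry, we may assume that there are a unit vector $u\in E$ and distinct $f,g\in E^*$ of norm one with $f(u)=g(u)=1$. Choose a unit vector $v\in F$ and $h\in F^*$ of norm one with $h(v)=1$. The maps
\[
Sx:=\max\{f(x),g(x)\}\,v,\qquad Ty:=h(y)\,u
\]
are nonexpansive. So $\phi$ separates the manifolds $M:=\menge{(x,Sx)}{x\in E}$ and $N:=\menge{(Ty,y)}{y\in F}$. We claim that
\[
M-N=\menge{(p,r)\in E\times F}{h(r)=\max\{f(p),g(p)\}}.
\]
If $(p,r)=(x-Ty,Sx-y)$, then both sides of the equation equal $\max\{f(x),g(x)\}-h(y)$. Conversely, if $(p,r)$ satisfies the equation, take $x:=p$ and $y:=Sp-r$, so that $Ty=0$. This proves the claim. The set on the right is closed and not convex, so (iii) fails.
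\end{proof}

\begin{remark}\label{r:norm}
For graphs of nonexpansive maps $S$ and $T$, the set $M-N$ is a reflected copy of the range of $\operatorname{Id}-R$, where $R(x,y):=(Ty,Sx)$ is nonexpansive. In this special case the convexity of $\overline{M-N}$ for smooth norms can also be deduced from \cite{Reich,KN}.

Even here, $M$ and $N$ need not be separated by any nonzero quadratic form. Let $E$ be the plane with the $\ell^4$ norm, let $F=\RR$ and $Sx=\|x\|$, and let $T$ be a $C^1$ curve of unit speed whose velocity takes every unit value. Then $W$ contains all nonzero points of the cone $x_1^4+x_2^4=y^4$. A separating quadratic form must vanish on this cone, and so it is zero.
\end{remark}

\begin{example}[A corner in the curve]\label{e:corner}
Identify $\RR^2$ with $\CC$. Let $0<\eta<\pi/2$, $\lambda_0\in\CC$ and $\mu\in\CC\setminus\{0\}$. Put
\[
h(x):=(\cos\eta)\operatorname{Re}x+i(\sin\eta)\,|\operatorname{Re}x|,\qquad Ax:=\lambda_0x+\mu h(x),\qquad Bx:=-\lambda_0x.
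\]
The map $h$ is nonexpansive. If $\operatorname{Re}x>\operatorname{Re}x'$, then $|\arg(h(x)-h(x'))|\le\eta$ and $|\arg(x-x')|<\pi/2$. Hence all complex difference quotients of $A$ lie in the sector
\[
\Sigma:=\menge{\lambda_0+\mu re^{i\theta}}{0\le r\le1,\ |\theta|\le\pi/2+\eta}.
\]
Thus $\srg(A)$ lies in the union of $\Sigma$ and its conjugate, while $\srg(-B)=\{\lambda_0,\bar\lambda_0\}$. However,
\[
\gra A-\gra(-B)=\menge{(x,x^*)}{x^*-\lambda_0x\in\mu h(\CC)}
\]
is closed and not convex, since $h(\CC)$ is a union of two rays that are not collinear.

If a piecewise $C^1$ curve has a corner at $\lambda_0$, then one of its two closed sides contains such a sector $\Sigma$. Exchanging $A$ and $-B$ if necessary, we see that every corner, however flat, destroys the conclusion of Corollary~\ref{c:srg}(i). The choice $\lambda_0=0$, $\mu=1$ shows that $\omega(0)=0$ cannot be relaxed in Corollary~\ref{c:range}.
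\end{example}

\begin{example}[A Lipschitz duality map is not enough]\label{e:accr}
On $\RR^2$ put $\theta(x):=x_1x_2|x_2|/|x|$ and $\theta(0):=0$. This function is even and $2$-homogeneous, and its gradient is Lipschitz. So for small $\eta\in\left]0,1/5\right]$ the formula
\[
\|x\|^2:=|x|^2+\eta\,\theta(x)
\]
defines a norm whose duality map $J$ is Lipschitz and strongly monotone. Differentiation gives
\[
Jv=\Big(v_1,\ v_2+\eta\frac{v_1|v_2|}{|v|}\Big)+e(v),\qquad|e(v)|\le\eta\frac{v_2^2}{|v|}.
\]
Let $\gra A:=\menge{((t,0),(0,s))}{s,t\in\RR}$. Since $J(t,0)=(t,0)$, the operator $A$ is $m$-accretive. Let
\[
Bx:=(-x_2+\eta|x_2|,\ x_1+x_2).
\]
A nonzero chord of $\gra B$ has the form $(v,u)$, where $u=(-v_2+\eta\delta,\ v_1+v_2)$ and $|\delta|\le|v_2|$. Using $|u|\le3|v|$ and $v_1^2/|v|\ge|v_1|-|v_2|$, we get
\[
\scal{u}{Jv}\ge v_2^2+\eta|v_2|\Big(\frac{v_1^2}{|v|}-|v_1|\Big)-4\eta v_2^2\ge(1-5\eta)v_2^2\ge0.
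\]
So $B$ is accretive and Lipschitz. Yet
\[
\gra A-\gra(-B)=\menge{(x,u)}{u_1=x_2+\eta|x_2|}
\]
is closed and not convex. Thus the second-order assumption in Corollary~\ref{c:accr} cannot be replaced by uniform convexity and uniform smoothness, even in the plane.
\end{example}

\end{document}
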